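# A Short Proof of Stability for $\ell_p$-Regularized Stochastic Learning of GCN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph convolutional networks (GCN) can be trained with an $\ell_p$ penalty, $1<p\le2$, to balance sparsity against smoothness. Liu, Wei, Lv and Li (2023) stated a uniform stability bound for a single-layer GCN trained in this way by proximal SGD. We give a short proof that changes the random draws one at a time. For normalized features it yields their inequality, with their constants, whenever their constant $C_{p,\lambda}$ is at least $2$. In that range it uses neither smoothness of the loss nor strong convexity of the penalty, and it improves the growth in the number of iterations from exponential to polynomial. The same argument, with two elementary estimates added, covers smaller $C_{p,\lambda}$. Explicit examples show that the published inequality is false if its parameters are left entirely unrestricted.

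## 1 Introduction

Graph convolutional networks [Kipf and Welling, 2017] predict the label of a node from features aggregated over its neighborhood. Their generalization can be studied through uniform stability [Bousquet and Elisseeff, 2002], which measures the influence of one training point on the learned predictor.

Liu et al. [2023] carried this analysis over to the penalty $\|\mathbf w\|_p^p$, whose gradient is not Lipschitz for $p<2$. Their main theorem asserts that $T$ steps of a projected proximal SGD on $n$ samples are $\beta_n$-uniformly stable with

$$
\beta_n\le a_\ell^2a_\sigma^2\lambda_G^{\max}\frac{\eta C_{p,\lambda}g_e}{n}\sum_{t=1}^T\Big(C_{p,\lambda}\big(1+(a_\sigma^2+a_\ell)\eta g_e^2\big)\Big)^{t-1},
\tag{$\star$}
$$

where $C_{p,\lambda}=\frac{28}{p(p-1)\lambda_t}(B/\lambda)^{(3-p)/p}$. The notation is recalled below. Their argument combines a midpoint inequality for $|\theta|^p$, a comparison of two proximal objectives, two gradient estimates and a recursion in expectation.

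Much less is needed. The projection and the proximal map do not increase distances. If gradients are bounded by $M$, two runs therefore separate by at most $2\eta M$ per step, whatever samples they use. Deleting a training point alters a given draw with probability $1/n$, and altering the $t$-th draw from the end changes the final loss by at most $2t\eta M^2$. Summing over $t$ and using $2t\le2^t$ gives $(\star)$ for $C_{p,\lambda}\ge2$.

The contributions of this paper are as follows.

- We prove a stability bound for all parameter values, under the assumption made by Liu et al. It grows at most linearly in $T$, and it covers both deletion and replacement of a point.
- We deduce $(\star)$ under the feature normalization implicit in their proof. If $C_{p,\lambda}\ge2$, which holds for every $p$ once $\lambda\le B$ and $\lambda_t\le7$, nothing more is required. For smaller $C_{p,\lambda}$ we give an explicit sufficient condition.
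- We show that $(\star)$ cannot be proved unconditionally. For models with smoothness constants at most $2$, we obtain it for exactly those $p,\lambda,\lambda_t,B$ for which it is true.

### 1.1 Additional Related Work

Two lines of work are relevant.

**Generalization Analysis for SGD and GNNs.** The standard method is the growth recursion of Hardt et al. [2016], applied to single-layer GCNs by Verma and Zhang [2019] and to deep GCNs by Yang et al. [2024]. It uses smoothness when two runs draw the same sample, and bounded gradients when they do not. Both of our one-step estimates come from Hardt et al. Our point is that the cruder one, used at every step, is already enough when $C_{p,\lambda}\ge2$. Bassily et al. [2020] dispense with smoothness for losses convex in the weights, which the GCN loss need not be.

Changing one draw at a time is the classical hybrid, or Lindeberg, argument. Similar telescoping underlies perturbation bounds for Markov chains [Rudolf and Schweizer, 2018], which Zhu et al. [2023] applied to SGD. London [2017] studied the sensitivity of SGD to a single sampled index.

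**Regularized Schemes.** The midpoint inequality used by Liu et al. comes from Wibisono et al. [2009]. Nonexpansiveness of proximal maps is due to Moreau [1965], and Hardt et al. noted its use for stability. Zhou et al. [2022] exploited strict contraction for strongly convex penalties.

The shortest earlier route we know to a bound of the form $(\star)$ is to insert these facts into the growth recursion. That route needs the smoothness estimate and the split into two scenarios. Its growth factor also contains the smoothness constants $b_\ell,b_\sigma$, which are absent from $(\star)$, so it does not give $(\star)$ when they are large. Our proof for $C_{p,\lambda}\ge2$ avoids both steps and this restriction. Our extension to smaller values does use the known smoothness and contraction estimates.

## 2 Preliminaries and Methodology

Let $g(\mathbf L)$ be a symmetric filter of the graph Laplacian, with largest absolute eigenvalue $\lambda_G^{\max}$. For a node $\mathbf x$, let $e_{\cdot j}$, $j\in N_{\mathbf x}$, be the nonzero entries in its row of the filter, and let $\mathbf x_j\in\mathbb R^d$ be the node features. A single-layer GCN with activation $\sigma$ is

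$$
f(\mathbf x,\mathbf w)=\sigma(\mathbf h_{\mathbf x}^{T}\mathbf w),\qquad \mathbf h_{\mathbf x}=\sum_{j\in N_{\mathbf x}}e_{\cdot j}\mathbf x_j .
$$

Put $g_e=\sup_{\mathbf x}\|\mathbf h_{\mathbf x}\|$, where unmarked norms are Euclidean. As in Liu et al., a sample $\mathbf z=(\mathbf x,y)$ is a labeled node together with its ego-graph, so changing one sample leaves the others intact.

The eigenvalue enters $(\star)$ through the inequality $g_e\le\lambda_G^{\max}$, which Liu et al. quote from Verma and Zhang. Only its left side scales with the features, so it is a normalization. It holds in the following situation.

**Lemma 1.** *Suppose that for every $\mathbf x$ the matrix $\mathbf X_{\mathbf x}$ with rows $\mathbf x_j^T$, $j\in N_{\mathbf x}$, has spectral norm at most $1$. Then $g_e\le\lambda_G^{\max}$.*

*Proof.* With $\mathbf e=(e_{\cdot j})_{j\in N_{\mathbf x}}$ we have $\|\mathbf h_{\mathbf x}\|=\|\mathbf X_{\mathbf x}^T\mathbf e\|\le\|\mathbf e\|$. The norm of a row of $g(\mathbf L)$ is at most the spectral norm $\lambda_G^{\max}$. ∎

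### 2.1 The $\ell_p$-Regularized Empirical Risk

Write $L_{\mathbf z}(\mathbf w)=\ell(y,f(\mathbf x,\mathbf w))$ for the loss, which takes values in $[0,B]$. Given $D=\{\mathbf z_1,\dots,\mathbf z_n\}$ with $n\ge2$, the training objective is

$$
\frac1n\sum_{i=1}^nL_{\mathbf z_i}(\mathbf w)+\lambda\|\mathbf w\|_p^p,\qquad 1<p\le2,\quad\lambda>0 .
$$

The algorithm searches the Euclidean ball of radius $r=(B/\lambda)^{1/p}$ about the origin. We write $\Pi$ for the projection onto this ball.

## 3 Regularized Stochastic Algorithm

Fix a step size $\eta>0$ and a starting point $\mathbf w_0$ that does not depend on the data. The proximal weight $\lambda_t>0$ appears in $(\star)$ as a single number, which we call $\tau$. The algorithm of Liu et al. draws $\xi_1,\dots,\xi_T$ independently and uniformly from $D$ and sets

$$
\mathbf w_t=P\big(\mathbf w_{t-1}-\eta\nabla L_{\xi_t}(\mathbf w_{t-1})\big),\qquad P=\mathrm{Pro}\circ\Pi,
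\tag{3.1}
$$

where

$$
\mathrm{Pro}(\mathbf v)=\arg\min_{\mathbf w}\Big\{\tfrac12\|\mathbf w-\mathbf v\|^2+\tau\|\mathbf w\|_p^p\Big\}.
$$

The output is $\mathbf w_D=\mathbf w_T$. As in their analysis, the inner minimization is taken to be exact.

The function $\phi(\theta)=\theta+\tau p\operatorname{sgn}(\theta)|\theta|^{p-1}$ is an odd increasing bijection of $\mathbb R$. Define

$$
\rho=\phi^{-1}(r)\in(0,r),\qquad \kappa=\frac1{\phi'(\rho)}=\frac1{1+\tau p(p-1)\rho^{p-2}}<1 .
$$

**Lemma 2.** *The map $P$ is $\kappa$-Lipschitz. In particular, it does not increase distances.*

The proof is in Appendix II.

**Remark 1.** Raising $\tau$ lowers $\rho$, and hence lowers $\kappa$. Our bounds therefore also hold for any fixed schedule of weights $\lambda_t\ge\tau$.

## 4 Stability and Generalization Bounds

Let $D^{\setminus i}$ be $D$ with $\mathbf z_i$ deleted, and let $D^i$ be $D$ with $\mathbf z_i$ replaced by an arbitrary $\mathbf z_i'$. Expectation over the draws is written $\mathbb E_{\mathcal A}$.

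**Definition 1.** The algorithm is *$\beta_n$-uniformly stable* if, for all $D$, $i$, $\mathbf z$ and $D'\in\{D^{\setminus i},D^i\}$,

$$
\big|\mathbb E_{\mathcal A}L_{\mathbf z}(\mathbf w_D)-\mathbb E_{\mathcal A}L_{\mathbf z}(\mathbf w_{D'})\big|\le\beta_n .
$$

The definition of Liu et al. asks for this only when $D'=D^{\setminus i}$, so it is implied by ours.

For i.i.d. samples, the generalization gap is

$$
E_{\rm gen}(D)=\mathbb E_{\mathcal A}\Big[\mathbb E_{\mathbf z}L_{\mathbf z}(\mathbf w_D)-\frac1n\sum_{i=1}^nL_{\mathbf z_i}(\mathbf w_D)\Big].
$$

We work under the assumption of Liu et al.

**Assumption 1.** The activation satisfies $|\sigma'|\le a_\sigma$, and $\sigma'$ is $b_\sigma$-Lipschitz. For every label $y$, on the range of $\sigma$, we have $0\le\ell(y,\cdot)\le B$ and $|\ell'(y,\cdot)|\le a_\ell$, and $\ell'(y,\cdot)$ is $b_\ell$-Lipschitz.

**Theorem 1.** *Let Assumption 1 hold, and put $M=a_\ell a_\sigma g_e$ and $H=(b_\ell a_\sigma^2+b_\sigma a_\ell)g_e^2$. Then $T$ steps of (3.1) are $\beta_n$-uniformly stable with*

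$$
\beta_n=\frac{2\eta M^2}{n}\sum_{t=1}^T m_t,\qquad m_t=\min\big\{\kappa+\dots+\kappa^t,\ \kappa^t(1+\eta H)^{t-1}\big\}.
\tag{4.1}
$$

*If the features are normalized so that $g_e\le\lambda_G^{\max}$, then $(\star)$ holds in each of the following cases:*

*(a) $C_{p,\lambda}\ge2$;*

*(b) $C_{p,\lambda}\ge\kappa\max\{2,b_\ell,b_\sigma\}$.*

*For arbitrary features, the same is true with $g_e$ in place of $\lambda_G^{\max}$ in $(\star)$.*

The proof is in Appendix I.

**Remark 2.** Since $\rho<r$, we have $1/\kappa-1\ge\tau p(p-1)r^{p-2}=28r/C_{p,\lambda}$. Thus $m_t\le\kappa/(1-\kappa)\le C_{p,\lambda}/(28r)$. Also $m_t\le t$, so

$$
\beta_n\le\frac{\eta M^2}{n}\min\Big\{T(T+1),\ \frac{C_{p,\lambda}T}{14r}\Big\}.
$$

The first bound does not depend on $p$, and the second is linear in $T$. In case (a), the right side of $(\star)$ grows at least as fast as $2^T$.

**Remark 3.** The conditions in Theorem 1 are absent from the published statement, and Section 5 shows that they cannot simply be dropped. Apart from the normalization, two steps of the original proof account for this. Its Proposition 1 is deduced from a bound on the squared distance between the iterates, but asserts that bound for the distance itself. Its Lemma 5 omits the factors $b_\ell$ and $b_\sigma$.

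Stability gives generalization in the usual way.

**Theorem 2.** *Under Assumption 1, let $\beta_n$ be given by (4.1) and let $0<\delta<1$. With probability at least $1-\delta$ over an i.i.d. sample $D$,*

$$
E_{\rm gen}(D)\le\beta_n+(2n\beta_n+B)\sqrt{\frac{\log(1/\delta)}{2n}} .
$$

Inserting $(\star)$ recovers the $\mathcal O(n^{-1/2})$ bound of Liu et al. [2023, Theorem 2], with the term in $B$ displayed.

## 5 Examples

We now test the conditions of Theorem 1 on models that can be solved exactly. Nothing in this section is used in the proofs.

### 5.1 Setup

Take a graph without edges, the identity filter, $d=1$, and all features equal to some $\gamma>0$. Then $\lambda_G^{\max}=1$ and $g_e=\gamma$. Give $\mathbf z_i$ the label $-1$, and give the other training points and the test point the label $+1$.

Let $\Gamma$ be the absolute difference in Definition 1 for $D'=D^{\setminus i}$. Replacing $\mathbf z_i$ by a point labeled $+1$ gives the same $\Gamma$. The losses below are affine in the prediction, and hence convex.

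### 5.2 The Effect of $C_{p,\lambda}$ and the Feature Scale

Fix any $p,\lambda,\tau,B$. Define

$$
\sigma(s)=\int_0^s\min\{1,(\gamma r+1-|v|)_+\}\,dv,\qquad \ell(y,u)=\frac B2-\frac{Byu}{2\gamma r+1}.
$$

Since $|\sigma|\le\gamma r+\frac12$, Assumption 1 holds with $a_\ell=B/(2\gamma r+1)$ and $a_\sigma=b_\sigma=b_\ell=1$. On $[-r,r]$ we have $L_{\mathbf z}(w)=B/2-yMw$.

Take $T=1$ and $w_0=r-\eta M$ with $\eta$ small. The output is $P(r)$ if the label drawn is $+1$, and $P(r-2\eta M)$ otherwise. On $[-r,r]$ we have $P=\phi^{-1}$ (Appendix II). Hence, as $\eta\to0$,

$$
\Gamma=\frac Mn\big(\phi^{-1}(r)-\phi^{-1}(r-2\eta M)\big)=\big(2\kappa+o(1)\big)\frac{\eta M^2}{n}.
$$

The right side of $(\star)$ equals $(C_{p,\lambda}/\gamma)\,\eta M^2/n$. So $(\star)$ fails for small $\eta$ whenever $C_{p,\lambda}<2\kappa\gamma$.

Taking $\gamma$ large shows that the feature scale must be restricted. Taking $\gamma=1$ and comparing with case (b) gives an exact threshold: *for given $p,\lambda,\tau,B$, the inequality $(\star)$ holds for all normalized models with $b_\ell,b_\sigma\le2$, and all runs of (3.1), if and only if $C_{p,\lambda}\ge2\kappa$.*

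The threshold can be violated. For $p=2$, $\tau=1$ and $B/\lambda=10^{-4}$, we have $C_{p,\lambda}=0.14$ and $2\kappa=2/3$.

### 5.3 The Effect of the Smoothness Constants

Take $\gamma=1$, $p=2$, $B=\lambda=2$, $\tau=308$ and $\eta=5$. Then $r=1$, $\kappa=1/617$ and $C_{p,\lambda}=1/22>2\kappa$. Let

$$
\ell(y,u)=1-yu,\qquad \sigma(s)=\kappa\sin(s/\kappa-1),
$$

so that $a_\ell=a_\sigma=1$ and $b_\sigma=617$. One step is the map

$$
w\mapsto\kappa\,\Pi\big(w+5y\cos(w/\kappa-1)\big).
$$

Because $5\cos2<-2$, it acts on $\{\kappa,-\kappa\}$ as $w\mapsto yw$.

Start at $w_0=\kappa$. The run on $D^{\setminus i}$ stays there, while the run on $D$ ends at $-\kappa$ exactly when $\mathbf z_i$ is drawn an odd number of times. Therefore

$$
\Gamma=\frac{\kappa\sin2}{2}\Big(1-\big(1-\tfrac2n\big)^T\Big).
$$

The geometric sum in $(\star)$ has ratio $1/2$, so its right side is below $5/(11n)$. Thus $(\star)$ fails for $T=n$ large, and the smoothness constants cannot be removed from case (b).

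## 6 Conclusion

For $C_{p,\lambda}\ge2$, the stability theorem for $\ell_p$-regularized GCN follows from bounded gradients, a nonexpansive map and a telescoping sum. The same sum gives the bound (4.1) for all parameters. Outside cases (a) and (b), the published inequality fails for some models. We have not classified those models, but (4.1) applies to all of them.

## Appendix I: Proof of Theorem 1

Case (a) uses only the first paragraph of each subsection, and there $\kappa$ may be replaced by $1$.

### I.1 Changing One Draw

By the chain rule, $\nabla L_{\mathbf z}(\mathbf w)=\ell'(y,\sigma(s))\,\sigma'(s)\,\mathbf h_{\mathbf x}$ with $s=\mathbf h_{\mathbf x}^T\mathbf w$. Hence $\|\nabla L_{\mathbf z}\|\le M$, and $L_{\mathbf z}$ is $M$-Lipschitz. By Lemma 2, two runs at distance $\Delta$ are at distance at most $\kappa(\Delta+2\eta M)$ one step later, whatever samples they use. Consider two runs whose samples differ only in the $t$-th draw from the end. They coincide before their last $t$ steps, so their outputs are at distance at most $2\eta M(\kappa+\dots+\kappa^t)$.

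For the other entry of $m_t$, note that $\ell'(y,\sigma(s))$ is bounded by $a_\ell$ and is $b_\ell a_\sigma$-Lipschitz in $s$. Likewise $\sigma'(s)$ is bounded by $a_\sigma$ and is $b_\sigma$-Lipschitz. Their product is $(b_\ell a_\sigma^2+b_\sigma a_\ell)$-Lipschitz, so $\nabla L_{\mathbf z}$ is $H$-Lipschitz. The changed draw leaves the two runs at distance at most $2\eta M\kappa$. Each of the remaining $t-1$ steps uses a common sample, and so multiplies the distance by at most $\kappa(1+\eta H)$. Together, the two estimates bound the final distance by $2\eta Mm_t$.

### I.2 Summing over the Draws

Fix $D$, $D'$ and $\mathbf z$ as in Definition 1. A uniform draw from $D$ becomes a uniform draw from $D'$ if, whenever its index is $i$, we redraw it uniformly from $D^{\setminus i}$ (for deletion) or substitute $\mathbf z_i'$ (for replacement). Let $E_t$ be the expectation of $L_{\mathbf z}(\mathbf w_T)$ when the last $t$ draws come from $D$ and the earlier ones from $D'$. The runs defining $E_t$ and $E_{t-1}$ can then share all their samples, except that with probability $1/n$ the $t$-th from the end is changed. By I.1,

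$$
\big|\mathbb E_{\mathcal A}L_{\mathbf z}(\mathbf w_D)-\mathbb E_{\mathcal A}L_{\mathbf z}(\mathbf w_{D'})\big|
=|E_T-E_0|\le\sum_{t=1}^T|E_t-E_{t-1}|\le\sum_{t=1}^T\frac Mn\cdot2\eta Mm_t .
$$

This is (4.1).

### I.3 Recovering $(\star)$

Write $C=C_{p,\lambda}$ and $Q=C\big(1+(a_\sigma^2+a_\ell)\eta g_e^2\big)\ge C$. If $\lambda_G^{\max}$ is at least $g_e$, or is replaced by $g_e$, the right side of $(\star)$ is at least $\frac{\eta M^2}{n}\sum_{t=1}^TCQ^{t-1}$. It therefore suffices to show $2m_t\le CQ^{t-1}$. In case (a),

$$
2m_t\le2t\le2^t\le CQ^{t-1}.
$$

In case (b), each of $2\kappa$, $\kappa b_\ell$ and $\kappa b_\sigma$ is at most $C$. Hence $\kappa(1+\eta H)\le Q$, and

$$
2m_t\le2\kappa\big(\kappa(1+\eta H)\big)^{t-1}\le CQ^{t-1}.\qquad∎
$$

## Appendix II: Remaining Proofs

### II.1 Deferred Proof for Lemma 2

The objective defining $\mathrm{Pro}(\mathbf v)$ is convex and differentiable, with $j$-th partial derivative $\phi(w_j)-v_j$. So $\mathrm{Pro}$ applies $\phi^{-1}$ to each coordinate. The function $\phi$ is continuous and, since $p\le2$,

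$$
\phi'(\theta)=1+\tau p(p-1)|\theta|^{p-2}\ge1/\kappa\qquad\text{for }0<|\theta|\le\rho .
$$

Thus $\phi^{-1}$ is $\kappa$-Lipschitz on $[-r,r]$, and $\mathrm{Pro}$ is $\kappa$-Lipschitz on the range of $\Pi$. Finally, $\Pi$ is the projection onto a closed convex set, so it is $1$-Lipschitz. ∎

### II.2 Deferred Proof for Theorem 2

The argument is that of Bousquet and Elisseeff [2002]. It uses the inequality of McDiarmid [1989]: if a function of $n$ independent variables changes by at most $c$ when any one variable changes, then with probability at least $1-\delta$ it exceeds its mean by at most $c\sqrt{n\log(1/\delta)/2}$.

Put $u(D,\mathbf z)=\mathbb E_{\mathcal A}L_{\mathbf z}(\mathbf w_D)\in[0,B]$, and let $\mathbf z_i'$ be an independent copy of $\mathbf z_i$. The pairs $(D,\mathbf z_i)$ and $(D^i,\mathbf z_i')$ have the same law, so

$$
\mathbb E\,E_{\rm gen}(D)=\frac1n\sum_{i=1}^n\mathbb E\big[u(D,\mathbf z_i')-u(D^i,\mathbf z_i')\big]\le\beta_n .
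$$

Replacing one sample changes the population term of $E_{\rm gen}$ by at most $\beta_n$, and the empirical term by at most $\beta_n+B/n$. McDiarmid's inequality with $c=2\beta_n+B/n$ gives the claim. ∎
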